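# On the Limits of Low Density Separation with the Normalized Graph Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Narayanan, Belkin and Niyogi scored a partition of $N$ random points by $f^TLf$, where $f$ is the indicator of one class and $L$ is the normalized Laplacian of the heat kernel graph at time $t$. They related this score to the weighted volume of the class boundary and asked what happens over all balanced partitions. We study both questions as $t\to0$, for Lipschitz densities bounded away from zero on a smooth bounded domain in $\mathbb R^d$, $d\ge2$. All limits are in probability.

For a fixed class of positive volume and finite perimeter, the rescaled score tends to the weighted boundary volume if and only if $Nt^{(d+1)/2}\to\infty$ and the class has zero area of contact with the edge of the domain. For smooth densities and smooth interior classes, the best rate that can be guaranteed is $N^{-1/(d+2)}$.

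We then minimize over all classes of a prescribed even size, a fixed fraction of the sample no larger than one half. Down to $t\asymp N^{-2/(d+1)}$, the minimizers solve a capillarity problem. For $N^{-2/d}\ll t\ll N^{-2/(d+1)}$ and densities without plateaus, they converge to an upper level set of the density. For $t\ll N^{-2/d}$, they spread over the whole domain with an explicit profile that favors low density.

**keywords:** Clustering, Normalized Laplacian, Phase Transitions

## 1 Introduction

Picture a density $p$ with two mirror-image bumps, and suppose that a sample from it must be split into equal halves. We could cut along the valley between the bumps. We could also put the cores of both bumps in one class and the outskirts in the other. Low Density Separation prefers the first answer. Narayanan, Belkin and Niyogi [1] made this precise by charging a boundary $S$ its *weighted volume* $\int_Sp\,ds$.

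Their empirical score is $f^TLf$, with $L=I-D^{-1/2}WD^{-1/2}$. Their main theorem states that the rescaled score converges to $\int_Sp\,ds$ when $t\to0$ and $t>N^{-1/(2d+2)}$. The resulting error bound is never better than $N^{-1/(4d+4)}$. They close by asking for results uniform over balanced partitions.

Our starting point is that this score is not exactly a cut. If $f$ is the indicator of $Y$, then

$$f^TLf=\sum_{i\in Y,\;j\notin Y}\frac{W_{ij}}{\sqrt{D_iD_j}}\;+\;f^TL\mathbf 1. \tag{1}$$

The proof outlined in [1] identifies the left side with the first term on the right. The second term records the variation of the degrees, which has two sources that matter in the limit.

1. Degrees drop near the edge of the domain. This charges a class for touching the edge.
2. Degrees fluctuate at random. This charges a class for its Lebesgue volume, at a price that does not depend on $p$.

Because of the first charge, the theorem of [1], read literally for $f^TLf$, fails for half of a uniform disk. The second charge takes over at $t\asymp N^{-2/(d+1)}$, when each point still has about $N^{1/(d+1)}$ neighbors. Just below this scale, the best partition of our two bumps groups the two cores together.

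We compute both charges, uniformly over all partitions, and deduce the sharp range of $t$, the sharp rate, and the limits of the minimizers. None of this contradicts the convergence of the cut term in (1) taken alone.

## 2 Connections and related work

### 2.1 Graph cuts

Cuts proper are now well understood. Their limits for a fixed partition are studied in [2, 3]. In [3], convergence holds even when the mean degree tends to zero. Minimization over a regular family of partitions is treated in [4], and over all partitions in [5, 6]. Müller and Penrose [7] prove consistency of Cheeger cuts and minimum bisections whenever the mean degree grows faster than $\log N$. Rates are given in [8].

These results concern functionals without the last term of (1). They might suggest that $f^TLf$ is consistent down to the connectivity scale. We show that its threshold is polynomially larger.

### 2.2 The normalized Laplacian in learning

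The form $f^TLf$ is the regularizer of [9], and its eigenvectors drive the clustering algorithm of [10]. The sum of the Rayleigh quotients of the two class indicators is, up to an additive constant, the kernel 2-means objective for the affinity $D^{-1/2}WD^{-1/2}$. Our first two phases also cover this objective, for prescribed unequal class proportions.

Marin et al. [11] describe a bias of kernel $k$-means toward dense regions, which is present at the population level. The bias found here is created by sampling noise. It leads to the minimum volume sets studied in [12].

### 2.3 Convergence of Laplacians and of heat content

The spectrum of the normalized Laplacian is consistent once the mean degree exceeds a power of $\log N$ [13]. This includes bandwidths at which the binary minimizers have already become level sets. Boundary layers of graph Laplacians acting on smooth functions are analyzed in [14].

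We borrow three tools: the passage from graph to continuum by a transport map [5], the approximation of perimeter by nonlocal energies [15], and calibration by a sign kernel [16]. Heat kernel approximations of wetting energies with a prescribed coefficient appear in [17]. Here the wetting term is produced by the normalization, and its coefficient has to be identified.

## 3 Summary of the Main Results

Throughout, $d\ge2$ and $M\subset\mathbb R^d$ is bounded, open and connected, with $C^2$ boundary. The probability density $p$ on $M$ is Lipschitz and bounded away from zero. The points $X=\{x_1,\dots,x_N\}$ are drawn independently from $p$, and $t=t_N\to0$ is deterministic. Put

$$K_t(x,y)=(4\pi t)^{-d/2}e^{-|x-y|^2/4t},\qquad W_{ij}=K_t(x_i,x_j)\ \ (i\ne j),\qquad W_{ii}=0.$$

Let $D$ be diagonal with entries $D_i=\sum_jW_{ij}$, and let $L=I-D^{-1/2}WD^{-1/2}$. For $Y\subseteq X$ with indicator $f$, the score of [1] is

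$$\beta(Y)=\frac{\sqrt\pi}{N\sqrt t}\,f^TLf .$$

**Definition 1** *Let $G$ be the distribution function of a centered normal variable with variance 2. Set*

$$\gamma=\frac{\sqrt\pi}{2}\int_0^\infty\!\!\int_0^\infty G'(x-y)\big(G(x)^{-1/2}-G(y)^{-1/2}\big)^2dx\,dy,$$

$$\kappa=\frac{(8\pi)^{-d/2}-(12\pi)^{-d/2}}4,\qquad \lambda_N=\frac{\sqrt\pi\,\kappa}{Nt^{(d+1)/2}}.$$

*For $A\subseteq M$ of finite perimeter and volume $|A|$, let $S$ and $\Sigma$ be the parts of its reduced boundary in $M$ and on $\partial M$. Define*

$$F_{\lambda,\theta}(A)=\int_Sp\,ds+\theta\Big(\gamma\int_\Sigma p\,ds+\lambda|A|\Big),\qquad F_\lambda=F_{\lambda,1}.$$

This is the energy of a liquid drop in a container. By symmetry of the integrand and $G(y)^{-1/2}\ge1$,

$$0<\gamma\le\sqrt\pi\int_0^\infty(1-\sqrt G)<\sqrt\pi\int_0^\infty(1-G)=1 .$$

The associated contact angle, $\arccos(-\theta\gamma)$, does not depend on $p$ or $d$.

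Fix $m\in(0,1/2]$ and numbers $\theta_N\in(0,1]$ with $\theta_N\to\theta>0$. Let $\hat Y$ be any measurable choice of minimizer of

$$J(Y)=\tfrac{1+\theta_N}2\,\beta(Y)+\tfrac{1-\theta_N}2\,\beta(X\setminus Y)\qquad\text{subject to}\qquad |Y|=n:=2\lfloor mN/2\rfloor .$$

The choice $\theta_N=1$ is the score of [1]. For $m<1/2$, the choice $\theta_N=1-2n/N$ is the kernel 2-means objective of Section 2.2. At the excluded value $\theta_N=0$, $J$ is a cut plus a constant.

Let $\hat\mu=N^{-1}\sum_{x_i\in\hat Y}\delta_{x_i}$, and compare measures in a metric for weak convergence. Finally, for $s\ge0$ let

$$\Psi(s)=\int_{\mathbb R^d}\exp\Big(-\big|B(0,\sqrt{|y|^2+s})\cup B(y,\sqrt{|y|^2+s})\big|\Big)\,dy .$$

**Theorem 1** *The following limits hold in probability.*

*(a) Suppose $\lambda_N\to\lambda<\infty$. Then the distance from $\hat\mu$ to the set*

$$\Big\{1_A\,p\,dx:\ A\text{ minimizes }F_{\lambda,\theta}\text{ subject to }\textstyle\int_Ap=m\Big\}$$

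*tends to zero. If $\theta_N=1$, then $\beta(\hat Y)$ tends to the minimum value.*

*(b) Suppose $Nt^{(d+1)/2}\to0$ and $Nt^{d/2}\to\infty$. Suppose also that some level $p_*$ satisfies $\int_{\{p>p_*\}}p=m$, as happens when $p$ has no plateau. Then*

$$N^{-1}\big|\hat Y\,\triangle\,\{x_i:p(x_i)>p_*\}\big|\to0 .$$

*(c) Suppose $Nt^{d/2}\to0$ and $\theta_N=1$. Then $\hat\mu\to\Psi(s_*p^{2/d})\,p\,dx$, where $s_*>0$ is the unique number for which this measure has mass $m$. The selected fraction $\Psi(s_*p^{2/d})$ lies strictly between 0 and 1 and is strictly decreasing in $p$.*

For mirror-image bumps, the limits in (b) and (c) are symmetric. Asymptotically, membership in $\hat Y$ then says nothing about which bump a point came from.

The next two theorems give the exact range and rate for a fixed partition.

**Theorem 2** *Let $A\subseteq M$ have finite perimeter and positive volume. If $\lambda_N\to\lambda\in[0,\infty]$, then $\beta(X\cap A)\to F_\lambda(A)$ in probability. In particular, $\beta(X\cap A)\to\int_Sp\,ds$ in probability if and only if $Nt^{(d+1)/2}\to\infty$ and $\Sigma$ has zero area.*

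**Theorem 3** *Let $A$ be a nonempty open set with $\bar A\subset M$, with $C^3$ boundary $S$ and outer normal $\nu$. Let $p$ be $C^2$, and put*

$$b(A)=\frac14\int_A\frac{|\nabla p|^2}{p}+\frac12\int_S\partial_\nu p\,ds .$$

*If $Nt^{d/2}\to\infty$, then*

$$\beta(X\cap A)-\int_Sp\,ds=b(A)\sqrt{\pi t}+\lambda_N|A|+o_P(\sqrt t+\lambda_N).$$

*Thus $t\asymp N^{-2/(d+2)}$ gives an error $O_P(N^{-1/(d+2)})$. If $b(A)>0$, there is $c>0$ such that, for every sequence $t_N\to0$, the error exceeds $cN^{-1/(d+2)}$ with probability tending to one.*

For example, $b(A)>0$ when $p$ is constant near $S$ but not on the interior of some component of $A$.

The proofs first separate the noise in the degrees from their mean, and then pass to the limit in a deterministic energy. The following notation describes these two steps.

**Definition 2** *Let $q(x)=\int_MK_t(x,y)p(y)\,dy$, $a=q^{-1/2}$ and $a_i=a(x_i)$. Set*

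$$\alpha(Y)=\frac{\sqrt\pi}{2N^2\sqrt t}\sum_{i,j}W_{ij}(f_ia_i-f_ja_j)^2,\qquad V(Y)=\frac1N\sum_{x_i\in Y}\frac1{p(x_i)} .$$

*Let $r$ be the signed distance to $\partial M$, positive inside, and let $g=G(r/\sqrt t)^{-1/2}$ on $M$. For measurable $u:M\to\{0,1\}$ and a weight $w\ge0$, set*

$$Q_t^w(u)=\frac{\sqrt\pi}{2\sqrt t}\int_M\!\int_MK_t(x,y)\,w(x)\big(g(x)u(x)-g(y)u(y)\big)^2dy\,dx,\qquad Q_t=Q_t^p .$$

**Theorem 4** *If $Nt^{d/2}\to\infty$, then in probability*

$$\max_{Y\subseteq X}\frac{|\beta(Y)-\alpha(Y)-\lambda_NV(Y)|}{1+\lambda_N+\alpha(Y)}\to0 .$$

**Theorem 5** *Let $t\to0$ along a sequence.*

*(i) If $Q_t(u_t)$ is bounded, then a subsequence of $u_t$ converges in $L^1$ to the indicator of a set of finite perimeter.*

*(ii) If $A$ has finite perimeter and $u_t\to1_A$ in $L^1$, then $\liminf Q_t(u_t)\ge F_0(A)$.*

*(iii) If $A$ has finite perimeter, then $Q_t(1_A)\to F_0(A)$.*

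## 4 Proofs

Write $h=\sqrt t$ and $k=Nh^d$, so that $\lambda_N=\sqrt\pi\kappa/(kh)$. Constants $C,c$ may depend on $M$, $p$ and a fixed set $A$. We identify sample points with their indices. Standard facts about BV functions, their traces and their extensions are taken from [18, Chapter 3].

We first deduce Theorems 1 and 2 from Theorems 4 and 5 when $k\to\infty$. We then prove Theorems 4, 5 and 3, and finish with bounded $k$. The deduction needs two lemmas.

**Lemma 1** *There is $r_0>0$ with the following property. If $0<r(x)\le r_0$ and $y$ has density $K_t(x,\cdot)$ on $\mathbb R^d$, then the distribution function of $(r(y)-r(x))/h$ is uniformly within $Ch$ of $G$. Uniformly on $M$,*

$$q=p\,G(r/h)+O(h),\qquad a=p^{-1/2}g+O(h),\qquad 0\le g-1\le Ce^{-r/h},\qquad g^2\le2. \tag{2}$$

*Proof.* Choose $r_0$ so that $r$ is $C^2$ on $\{|r|\le2r_0\}$. Since $r$ is also globally Lipschitz,

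$$|r(x+hz)-r(x)-h\nabla r(x)\cdot z|\le Ch^2|z|^2\quad\text{for all }z .$$

Under $K_1(0,z)dz$, the variable $\nabla r(x)\cdot z$ has distribution $G$. For any $s$, the set $\{|\nabla r(x)\cdot z-s|\le Ch|z|^2\}$ meets the shell $j\le|z|<j+1$ in volume at most $Ch(j+1)^{d+1}$. Its Gaussian measure is therefore $O(h)$, which proves the first claim.

It follows that $\int_MK_t(x,y)dy=G(r(x)/h)+O(h)$, and this is immediate when $r(x)>r_0$. Now (2) follows because $p$ is Lipschitz and bounded below. ∎

**Lemma 2** *Suppose $\lambda_N$ is bounded, and let $\delta=C(\log N)^{3/4}N^{-1/d}$. With probability tending to one, there is a map $T:M\to X$ that pushes $p\,dx$ to the empirical measure and satisfies $|Tx-x|\le\delta$. For $u_Y=1_Y\circ T$, uniformly in $Y$,*

$$\sqrt{\alpha(Y)}=(1+o(1))\sqrt{Q_t(u_Y)}+o(1). \tag{3}$$

*For fixed $A$ of finite perimeter, $Q_t(u_{X\cap A})-Q_t(1_A)\to0$ in probability.*

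*Proof.* The existence of $T$ is the main theorem of [19], which applies to densities bounded above and below on bounded connected Lipschitz domains. Since $h\ge cN^{-1/(d+1)}$, we have $\delta\log N=o(h)$. Now

$$\alpha(Y)=\frac{\sqrt\pi}{2h}\iint K_t(Tx,Ty)\,p(x)p(y)\big(u_Y(x)a(Tx)-u_Y(y)a(Ty)\big)^2 .$$

Pairs with $|x-y|>h\log N$ contribute $o(1)$, with either kernel $K_t(Tx,Ty)$ or $K_t(x,y)$. For all other pairs, the ratio of the two kernels is $1+o(1)$.

By (2), both $\sqrt{p(y)}\,a(Tx)-g(x)$ and $\sqrt{p(y)}\,a(Ty)-g(y)$ are bounded in absolute value by

$$C\Big(h+|x-y|+\frac\delta h\big(e^{-r(x)/h}+e^{-r(y)/h}\big)\Big).$$

The square of this bound has integral $O(h+\delta^2/h^2)$ against $h^{-1}K_t$. Minkowski's inequality gives (3).

For the last claim, use $|Q_t(u)-Q_t(u')|\le C\|u-u'\|_1/h$ and

$$\|u_{X\cap A}-1_A\|_1\le\sum_i\int_{M\cap B(x_i,\delta)}|1_A(x_i)-1_A(y)|\,dy .$$

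Since $1_A\in BV(\mathbb R^d)$, the right side has mean $O(N\delta^{d+1})=o(h)$. ∎

**Theorem 2, when $k\to\infty$:**

The law of large numbers gives $V(X\cap A)\to|A|$. If $\lambda<\infty$, then $k\to\infty$ automatically. Lemma 2 and Theorem 5(iii) give $\alpha(X\cap A)\to F_0(A)$, and Theorem 4 concludes.

If $\lambda=\infty$, Theorem 4 gives

$$\beta(Y)\ge\lambda_N\big(V(Y)-o_P(1)\big)\quad\text{uniformly in }Y, \tag{4}$$

so $\beta(X\cap A)\to\infty$. By passing to subsequences, the only remaining case is bounded $k$, which is treated below. The "if and only if" statement follows by taking subsequences along which $\lambda_N$ converges in $[0,\infty]$.

**Theorem 1, parts (a) and (b):**

*Competitors.* Let $A$ have finite perimeter and $\int_Ap=m$. Add or remove $O_P(\sqrt N)$ points from $X\cap A$ to obtain a set $Y_A$ of size $n$. Since $k\to\infty$, we have $E(D_i/N)^4\le C$. By Hölder's inequality, the sum of $D_i/N$ over the altered points is $O_P(N^{5/8})$.

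Hence $\alpha$ changes by $O_P(N^{5/8}/(Nh))$. This is $o_P(1+\lambda_N)$, because $Nh+h^{-d}\ge N^{d/(d+1)}\ge N^{2/3}$. The same holds for the complement, and $V(Y_A)\to|A|$.

*Part (a).* By the preceding proof, $J(Y_A)$ converges in probability to

$$\Phi(A):=\tfrac{1+\theta}2F_\lambda(A)+\tfrac{1-\theta}2F_\lambda(M\setminus A)=F_{\lambda,\theta}(A)+\tfrac{1-\theta}2F_\lambda(M).$$

From any subsequence, extract one along which Theorem 4, Lemma 2 and this limit hold almost surely, the last for each member of a minimizing sequence for $\Phi$. Then $\limsup J(\hat Y)\le\inf\Phi$.

Thus $\beta(\hat Y)$, $\alpha(\hat Y)$ and $Q_t(u_{\hat Y})$ are bounded, and Theorem 5(i) applies. Along any further subsequence with $u_{\hat Y}\to1_A$, we have $\int_Ap=m$, $V(\hat Y)\to|A|$ and $\hat\mu\to1_Ap\,dx$. Applying Theorem 5(ii) to $u_{\hat Y}$ and $1-u_{\hat Y}$ gives $\liminf J(\hat Y)\ge\Phi(A)$. So $A$ is a minimizer and $J(\hat Y)\to\min\Phi$.

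*Part (b).* By (2),

$$E\,\alpha(X\cap A)\le\frac Ch\iint K_t(x,y)\Big(|1_A(x)-1_A(y)|+(a(x)-a(y))^2\Big)\le C .$$

Theorem 4 therefore gives $\beta(Y_A)=\lambda_N(V(Y_A)+o_P(1))$, and likewise for the complement. Combine this with (4), with $J(\hat Y)\le J(Y_A)$ and with $V(X\setminus Y)=V(X)-V(Y)$. As $\theta>0$, we get $V(\hat Y)\le|A|+o_P(1)$.

Admissible sets $A$ approximate $\{p>p_*\}$ in $L^1$: take a finite union of cubes intersected with $M$, and correct its mass by sliding a half-space. Hence $V(\hat Y)\le V(Y_*)+o_P(1)$, where $Y_*=X\cap\{p>p_*\}$. It follows that

$$\frac1N\sum_{i\in\hat Y\triangle Y_*}\Big|\frac1{p(x_i)}-\frac1{p_*}\Big|=V(\hat Y)-V(Y_*)-\frac{|\hat Y|-|Y_*|}{Np_*}\le o_P(1).$$

The mass of $\{p_*<p<p_*+\epsilon\}$ tends to zero with $\epsilon$, so $|Y_*\setminus\hat Y|=o_P(N)$. Both sets have size $mN+o_P(N)$, which proves (b). ∎

**Theorem 4:**

Give arrays indexed by pairs the norm $\|H\|^2=\frac1{2N}\sum_{i,j}W_{ij}H_{ij}^2$, and write $(\nabla\phi)_{ij}=\phi_i-\phi_j$. With $\hat a_i=(N/D_i)^{1/2}$,

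$$f^TLf=\|\nabla(f\hat a)\|^2,\qquad \|\nabla\phi\|^2\le\frac2N\sum_iD_i\phi_i^2 .$$

Let $B(Y)=\|\nabla(fa)\|^2$, so that $\alpha=\sqrt\pi B/(Nh)$. We must show, uniformly in $Y$, that

$$f^TLf=B(Y)+\kappa\frac NkV(Y)+o_P\Big(B(Y)+Nh+\frac Nk\Big). \tag{5}$$

*Step 1: the noise field.* Set

$$\eta(x)=\frac1{2q(x)^{3/2}}\Big(\frac1N\sum_jK_t(x,x_j)-q(x)\Big),\qquad \xi=\sqrt k\,\eta,$$

and let subscripts denote values at sample points. Condition on at most four sample points. Then $\xi(x)$ is a constant of size $O(k^{-1/2})$ plus a sum of independent centered variables. Each summand is bounded by $Ck^{-1/2}$, and the total variance is at most $C$.

Consequently all moments of $\xi(x)$ are bounded. Joint cumulants of orders one, three and four are $o(1)$, so fourth moments obey the Gaussian (Wick) formula up to $o(1)$. Moreover,

$$E\,\xi(x)\xi(y)=\frac{h^d\int_MK_t(x,z)K_t(y,z)p(z)\,dz}{4\,(q(x)q(y))^{3/2}}+o(1)=O\big(e^{-|x-y|^2/8t}\big)+o(1). \tag{6}$$

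These statements are uniform in all the points involved. If $r(x)\ge\sqrt h$ and $y=x+hz$ with $z$ fixed, then (6) equals $K_2(0,z)/(4p(x)^2)+o(1)$.

*Step 2: linearization.* Write $\hat a=a-\eta+\rho$ and $z_i=D_i/(Nq(x_i))$. Then

$$\rho_i=a_i\big(z_i^{-1/2}-1+\tfrac12(z_i-1)\big)+O(1/k).$$

The following inequality holds for every $z>0$, so no lower bound on the degrees is needed:

$$z\big(z^{-1/2}-1+\tfrac12(z-1)\big)^2=\tfrac14(\sqrt z-1)^4(\sqrt z+2)^2\le(z-1)^4 .$$

Hence $D_i\rho_i^2/N\le2(z_i-1)^4+Cz_i/k^2$, which has mean $O(k^{-2})$. Together with Step 1, this gives

$$\max_Y\|\nabla(f\rho)\|^2=O_P(N/k^2),\qquad \max_Y\|\nabla(f\eta)\|^2=O_P(N/k). \tag{7}$$

Let $\epsilon_N=k^{-1/2}+h^{1/2}$. Call $Y$ *light* if $\sum_{i\in Y,j\notin Y}W_{ij}\le\epsilon_NN^2$. If $Y$ is not light, then $B(Y)\ge c\epsilon_NN\gg N/k$, and (7) already implies (5). From now on $Y$ is light.

*Step 3: local averages.* Choose $R\to\infty$ so slowly that $Rh\to0$ and $e^{dR^2/4}\epsilon_N\to0$. Cover $M$ by $O((Rh)^{-d})$ grid cubes $U$ of side $Rh$. Put

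$$Z_i=\frac1{2N}\sum_jW_{ij}(\xi_i-\xi_j)^2,\qquad \tilde Z_i=Z_i-\frac\kappa{p(x_i)} .$$

Step 1 and the bound $W_{ij}/N\le C/k$ give $E[Z_1^2\mid x_1,x_2]\le C$.

Call the pair $(x_1,x_2)$ regular if $r(x_1),r(x_2)\ge\sqrt h$ and $|x_1-x_2|\ge\sqrt R\,h$. Uniformly over regular pairs, (6) and dominated convergence give

$$E[Z_1\mid x_1,x_2]=\frac{p(x_1)}2\int K_1(0,z)\,\frac{2\,(K_2(0,0)-K_2(0,z))}{4p(x_1)^2}\,dz+o(1)=\frac\kappa{p(x_1)}+o(1).$$

Here we used $\int K_1(0,z)K_2(0,z)dz=K_3(0,0)$.

Next expand $Z_1Z_2$ as a sum over $j,l$. Terms in which $1,2,j,l$ are not distinct have total conditional mean $O(1/k)$. In the other terms, write $x_j=x_1+hz$ and $x_l=x_2+hz'$. For fixed $z,z'$, the product of $\xi_1-\xi_j$ and $\xi_2-\xi_l$ has mean $o(1)$ by (6). Wick's formula and dominated convergence then give $E[\tilde Z_1\tilde Z_2\mid x_1,x_2]=o(1)$, uniformly over regular pairs.

The points $x_1,x_2$ share a cube with probability $O((Rh)^d)$. They share a cube and are not regular with probability $o((Rh)^d)$. Therefore

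$$\sum_UE\Big(\frac1N\sum_{x_i\in U}\tilde Z_i\Big)^2\le\frac CN+o\big((Rh)^d\big)=o\big((Rh)^d\big).$$

By Cauchy–Schwarz,

$$\sum_U\Big|\sum_{x_i\in U}\tilde Z_i\Big|=o_P(N). \tag{8}$$

*Step 4: light sets are almost unions of cubes.* Two distinct points in one cube have $W_{ij}\ge ch^{-d}e^{-dR^2/4}$. Bounding a minimum by a geometric mean and using Cauchy–Schwarz,

$$\sum_U\min\big(|Y\cap U|,|(X\setminus Y)\cap U|\big)\le\Big(Ch^{-d}\sum_U|Y\cap U|\,|(X\setminus Y)\cap U|\Big)^{1/2}\le CN\big(e^{dR^2/4}\epsilon_N\big)^{1/2}=o(N).$$

Combine this with (8) and $\sum_i\tilde Z_i^2=O_P(N)$. Uniformly over light sets,

$$\sum_{i\in Y}Z_i=\kappa NV(Y)+o_P(N). \tag{9}$$

*Step 5: conclusion.* Let $\mathcal C$ consist of the pairs that are separated by $Y$ or have an endpoint with $r<\sqrt h$. Their total weight is $o_P(N^2)$, uniformly over light sets. Since $\sum_{i,j}W_{ij}\eta_i^4=O_P(N^2/k^2)$, Cauchy–Schwarz gives

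$$\frac1N\sum_{(i,j)\in\mathcal C}W_{ij}(\eta_i^2+\eta_j^2)=o_P(N/k).$$

With (9), this yields

$$\|\nabla(f\eta)\|^2=\kappa\frac NkV(Y)+o_P(N/k). \tag{10}$$

It also bounds the contribution of $\mathcal C$ to $\langle\nabla(fa),\nabla(f\eta)\rangle$ by $\sqrt{B(Y)}\,o_P(\sqrt{N/k})$.

On the remaining pairs, (2) gives $|\nabla(fa)_{ij}|\le C(h+|x_i-x_j|)$, an array of squared norm $O_P(Nh^2)$. These pairs contribute $O_P(Nh/\sqrt k)=o_P(Nh+N/k)$ to the inner product. Expanding $\|\nabla(fa)-\nabla(f\eta)+\nabla(f\rho)\|^2$ and using (7) and (10) proves (5). ∎

**Theorem 5:**

We abbreviate $g(x)$ to $g_x$, and similarly for other functions. For binary $u$,

$$|u_x-u_y|\le(g_xu_x-g_yu_y)^2\le u_x(g_x-g_y)^2+\max(g_x,g_y)^2|u_x-u_y| . \tag{11}$$

*Compactness.* Mollify $u_t$ with a smooth kernel supported in a ball of radius $h$, obtaining $\bar u_t$. On $\{r>h\}$, the left inequality in (11) gives

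$$\int|\nabla\bar u_t|\le CQ_t(u_t),\qquad \int|\bar u_t-u_t|\le ChQ_t(u_t).$$

Local BV compactness and the boundedness of $u_t$ prove (i).

*The wall term.* Let

$$\omega(s)=\frac{\sqrt\pi}2\int_0^\infty G'(s-s')\big(G(s)^{-1/2}-G(s')^{-1/2}\big)^2ds',$$

so that $\int_0^\infty\omega=\gamma$. The expression $1_M(y)(g_x-g_y)^2$ is a function of $r(y)/h$ with uniformly bounded variation. For $r(x)\le\sqrt h$, Lemma 1 therefore gives

$$\frac{\sqrt\pi}2\int_MK_t(x,y)(g_x-g_y)^2dy=\omega(r(x)/h)+O(h).$$

By (2), both the left side and $\omega(r(x)/h)$ are $O(e^{-2r(x)/h})$ throughout $M$. The restrictions of $1_A$ to the surfaces $\{r=s\}$ converge in $L^1$ to the trace $1_\Sigma$ as $s\downarrow0$, outside a null set of values of $s$. By the coarea formula, for $w$ continuous on $\bar M$,

$$\frac{\sqrt\pi}{2h}\int_Aw(x)\int_MK_t(x,y)(g_x-g_y)^2dy\,dx\to\gamma\int_\Sigma w\,ds. \tag{12}$$

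*Upper bound.* Extend $1_A$ from $M$ to $\tilde u\in BV(\mathbb R^d)$ with $|D\tilde u|(\partial M)=0$. For continuous $w\ge0$ with compact support,

$$\limsup_{h\to0}\frac1h\int w(x)|\tilde u(x+hz)-\tilde u(x)|\,dx\le\int w\,d|z\cdot D\tilde u|,$$

and the quotient is at most $C|z|$. Also, $\frac{\sqrt\pi}2\int K_1(0,z)|z\cdot e|\,dz=1$ for every unit vector $e$.

Choose $w\le2\max p$ with $w\ge p$ on $M$, $w\ge2p$ on $\{0<r\le\epsilon\}$, $w=p$ on $\{r\ge2\epsilon\}$, and $w=0$ on $\{r\le-\epsilon\}$. For fixed $z$ and $y=x+hz\in M$, we have $p(x)\max(g_x,g_y)^2\le w(x)+o(1)$ uniformly in $x$.

So the last term of (11) contributes at most $\int w\,d|D\tilde u|$ in the limit. This tends to $\int_Sp\,ds$ as $\epsilon\to0$. With (12), we get $\limsup Q_t(1_A)\le F_0(A)$. Part (iii) will therefore follow from (ii).

*Lower bound in the interior.* For fixed $z$, the quotients $(u_t(\cdot+hz)-u_t)/h$ converge to $z\cdot D1_A$ as distributions on $M$. Apply lower semicontinuity of total variation, Fatou's lemma in $z$, and (11). For continuous $w\ge0$ with compact support in $M$, this gives

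$$\liminf Q_t^w(u_t)\ge\int_Sw\,ds. \tag{13}$$

*Lower bound at the wall.* Convergence in $L^1$ does not control $u_t$ within distance $h$ of $\partial M$. We must show that no pattern in this layer reduces the wall charge.

Let $v=1-u$. Checking the four possible values of $(u_x,u_y)$ shows that

$$(g_xu_x-g_yu_y)^2=(g_x-g_y)^2-g_x(g_x-g_y)v_x-g_y(g_y-g_x)v_y+g_xg_y|v_x-v_y| .$$

Put $\chi(x,y)=\operatorname{sgn}(r(y)-r(x))-g_x(g_x-1)$. Since $g\ge1$,

$$(g_xu_x-g_yu_y)^2\ge(g_x-g_y)^2+v_x\chi(x,y)+v_y\chi(y,x). \tag{14}$$

Let $r(x)\le r_0$ and $G_x=G(r(x)/h)$. By Lemma 1, the kernel $K_t(x,\cdot)$ gives mass $\frac12+O(h)$ to $\{r>r(x)\}$ and mass $G_x+O(h)$ to $M$. Hence

$$\int_MK_t(x,y)\chi(x,y)\,dy\ge(1-G_x)-(1-\sqrt{G_x})-Ch\ge-Ch .$$

Let $w\ge0$ be Lipschitz and vanish where $r\ge r_0$. Integrate (14), exchanging $x$ and $y$ in its last term. Since $\chi$ is bounded,

$$Q_t^w(u)\ge Q_t^w(1)-C\int_Mv_x\Big(w_x+\frac1h\int_MK_t(x,y)|w_y-w_x|\,dy\Big)dx .$$

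The bracket is bounded, and its upper limit is at most $w+C|\nabla w|$ almost everywhere. Using (12) for the set $M$, we obtain

$$\liminf Q_t^w(u_t)\ge\gamma\int_{\partial M}w\,ds-C\int_{M\setminus A}(w+|\nabla w|), \tag{15}$$

with $C$ independent of $w$.

Take a Lipschitz function $\zeta:\partial M\to[0,1]$, and let $\bar x$ be the point of $\partial M$ nearest to $x$. Apply (15) to $p(x)\zeta(\bar x)(1-r/\epsilon)_+$ and (13) to $p\min(1,(r/\epsilon-1)_+)$. These two weights sum to at most $p$. Letting $\epsilon\to0$ and using the trace once more,

$$\liminf Q_t(u_t)\ge\int_Sp\,ds+\gamma\int_{\partial M}\zeta p\,ds-C\int_{\partial M\setminus\Sigma}\zeta\,ds,$$

with $C$ independent of $\zeta$. Letting $\zeta\to1_\Sigma$ in $L^1(\partial M)$ proves (ii). ∎

**Theorem 3:**

Let $Y=X\cap A$. Its cut has weight $O_P(N^2h)$, so $Y$ is light with probability tending to one. Also $B(Y)=O_P(Nh)$. By (7) and (10),

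$$f^TLf=B(Y)-2\langle\nabla(fa),\nabla(f\eta)\rangle+\kappa\frac Nk|A|+o_P(N/k). \tag{16}$$

We need an error of $o_P(Nh^2+N/k)$. An error of $o_P(Nh/\sqrt k)$ is of this form.

*Fluctuations.* Let $H(x,y)=(1_Aa)(x)-(1_Aa)(y)$ and $\phi(x)=\int_MK_t(x,y)|H(x,y)|\,dy$. By (2), $\phi\le C$ and $\int\phi\le Ch$. The inner product in (16) equals $N\Theta/\sqrt k$, where

$$\Theta=N^{-2}\sum_{i,j}W_{ij}H(x_i,x_j)f_i\xi_i .$$

By (6), the terms of $E\Theta^2$ with four distinct indices total at most

$$C\iint\phi(x)\phi(x')\big(e^{-|x-x'|^2/8t}+o(1)\big)\le Ch^{d+1}+o(h^2)=o(h^2).$$

Terms with three distinct indices total $O(N^{-1}\int\phi^2)=O(h/N)$, and those with two total $O(h/(Nk))$. So $\Theta=o_P(h)$.

The same counts of overlapping pairs give $\operatorname{Var}(B(Y)/N)=O(h/N)$. Since $d\ge2$, the standard deviation of $B(Y)$ is $O(\sqrt{Nh})=o(Nh/\sqrt k)$.

*The mean.* We have $EB(Y)=(N-1)I$, where

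$$I=\frac12\iint K_t(x,y)\,p(x)p(y)H(x,y)^2 .$$

Uniformly on $\bar A$, $q=p+t\Delta p+o(t)$. Hence pairs in $A\times A$ contribute $\frac t4\int_A|\nabla p|^2/p+o(t)$. Separated pairs contribute

$$\int_A\int_{M\setminus A}K_t(x,y)\Big(\frac{p(y)-p(x)}2+\frac{p(y)+p(x)}2\Big)dy\,dx+o(t).$$

By antisymmetry on $A\times A$, the first summand gives

$$\tfrac12\int_A(q-p)+o(t)=\tfrac t2\int_S\partial_\nu p\,ds+o(t).$$

The second gives $\frac12\int_Mp(x)\int_MK_t(x,y)|1_A(x)-1_A(y)|\,dy\,dx$. Only points $x=\sigma+hs\nu(\sigma)$ with $\sigma\in S$ and $|s|\le\log(1/h)$ matter, up to $o(t)$. Write $S$ near $\sigma$ as the graph of a quadratic form plus a cubic remainder, and integrate first in the normal direction. The inner integral becomes

$$G(-|s|)+h\,c_1(\sigma)\operatorname{sgn}(s)G'(s)+O(h^2),$$

while

$$p(x)\,dx=h\big(p(\sigma)+hs\,c_2(\sigma)+O(h^2s^2)\big)\,ds\,d\sigma ,$$

with $c_1,c_2$ bounded. Both first-order corrections are odd in $s$ and integrate to zero. As $\int G(-|s|)ds=2/\sqrt\pi$, we conclude that

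$$I=\frac h{\sqrt\pi}\int_Sp\,ds+b(A)\,t+o(t).$$

Substituting in (16) proves the expansion.

The rate statements follow because $\min_h\big(h+1/(Nh^{d+1})\big)\asymp N^{-1/(d+2)}$. Along subsequences with $k$ bounded, the error tends to infinity by Theorem 2. ∎

**Theorem 2, when $k$ is bounded:**

Rescale the sample to $y_i=N^{1/d}x_i$. Multiplying all weights by a constant does not change $L$. We may therefore take $W_{ij}=e^{-\Lambda|y_i-y_j|^2}$, with $\Lambda=k^{-2/d}/4$.

The score $f^TLf$ is the sum over unordered pairs of the *edge costs* $W_{ij}(f_iD_i^{-1/2}-f_jD_j^{-1/2})^2$. Whatever the value of $f_j$,

$$f_i=1\ \text{ and }\ D_i/D_j\notin(1/4,4)\quad\Longrightarrow\quad\text{edge }ij\text{ costs at least }W_{ij}/(4D_i). \tag{17}$$

We use the law of large numbers of [20, 21] in the following form. Call a translation-invariant property of a point in a configuration *local* if, for a point added to any homogeneous Poisson process, it is almost surely unaffected by changes outside some finite ball. Let $P(\varrho)$ be its probability at intensity $\varrho$. Then for bounded measurable $\varphi$,

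$$\frac1N\sum_i\varphi(x_i)\,1\{y_i\text{ has the property}\}\to\int_M\varphi\,P(p)\,p\,dx\quad\text{in probability and in mean}. \tag{18}$$

Since $k$ is bounded, $\Lambda\ge2\Lambda_0$ for some $\Lambda_0>0$. Fix a large $R$ and a unit vector $e$. Call $i$ *special* if $x_i\in A$ and $B(y_i,3R)$ contains exactly two other points, both in $B(y_i+Re,1/2)$. By (18), the fraction of special points tends to some $c_R>0$.

Given $x_i$ and that $i$ is special, the remaining points are independent draws conditioned to lie outside this ball. So the sum

$$\sum_{l:\,|y_l-y_i|\ge3R}e^{-\Lambda_0|y_l-y_i|^2}$$

has conditional mean at most $\epsilon_R$ for large $N$, where $\epsilon_R\to0$ as $R\to\infty$. By Markov's inequality, with probability at least $1-3\epsilon_R-o(1)$, this sum is at most 1 for at least $c_RN/2$ special points.

Let $i$ be such a point and $j$ its nearest neighbor. The points outside the ball contribute at most $e^{-4\Lambda R^2}\le W_{ij}$ to $D_i$. Thus $D_i\le3W_{ij}\le3e^{-\Lambda(R-1)^2}$, whereas $D_j\ge e^{-\Lambda}$. For large $R$, (17) shows that edge $ij$ costs at least $1/12$.

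These edges are distinct, so $\beta(X\cap A)\ge c_R/(24h)$. Since $R$ can be arbitrarily large, $\beta(X\cap A)\to\infty$ in probability. ∎

**Theorem 1, part (c):**

Keep the rescaling, and note that now $\Lambda\to\infty$. Let $\ell_i$ be the distance from $y_i$ to its nearest neighbor. Call $i$ and $i'$ *partners* if each is the nearest neighbor of the other. For partners, define the gap

$$\Gamma_i=\Gamma_{i'}=\operatorname{dist}\big(\{y_i,y_{i'}\},\ \text{all other points}\big)^2-\ell_i^2 .$$

Put $\Gamma_i=0$ if $i$ has no partner.

For $s\ge0$, the property $\Gamma_i>s$ is local. Integrating over the position of the partner shows that its probability at intensity $\varrho$ is $\Psi(s\varrho^{2/d})$. The function $\Psi$ is continuous and strictly decreasing to 0, and

$$1\ge\Psi(0)>\int e^{-2|B(0,|y|)|}dy=\tfrac12\ge m .$$

So $s_*$ exists, is unique and is positive. By (18), it suffices to show that $\hat Y$ differs from $\{i:\Gamma_i>s_*\}$ in $o_P(N)$ points.

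*Tame points.* Let $j(i)$ be the point nearest to $y_i$ other than its partner, if it has one. Let $\Omega_i=\sum_{l\ne i}e^{-|y_i-y_l|^2}$. Given a large number $K$, call $i$ *tame* if

$$\ell_i,\ \ell_{j(i)},\ \Omega_i,\ \Omega_{j(i)}\le K,\qquad |\ell_i^2-\ell_{j(i)}^2|\ge1/K,$$

and the same holds for its partner.

The upper limit of the expected fraction of points that are not tame tends to zero as $K\to\infty$. For the conditions on $\ell$, this follows from (18), since in a Poisson process only partners have equal nearest neighbor distances. For those on $\Omega$, use $E\Omega_i\le C$ and the fact that a point is among the two nearest neighbors of a bounded number of others.

For $\Lambda\ge1$, points at distance at least $\ell$ from $y_i$ contribute at most $\Omega_ie^{-(\Lambda-1)\ell^2}$ to $D_i$. If $i$ is tame and $l\in\{i,j(i)\}$, it follows that

$$e^{-\Lambda\ell_l^2}\le D_l\le C_Ke^{-\Lambda\ell_l^2}.$$

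In particular, $D_i/D_{j(i)}\notin(1/4,4)$ for large $N$.

*A cheap competitor.* Fix $0<\epsilon<s_*/2$ and $\epsilon'>0$. The fraction of points with $\Gamma_i>s_*-\epsilon$ tends to some $m'>m$. Choose $K$ so that, with probability at least $1-\epsilon'$ for large $N$, the fraction of points that are not tame is below $\min(\epsilon',(m'-m)/2)$.

Outside a further event of probability $o(1)$, we can then form $Y$ from $n/2$ tame pairs with gap above $s_*-\epsilon$. Each of its points satisfies $D_i\le W_{ii'}(1+C_Ke^{-\Lambda(s_*-\epsilon)})$. Hence the minimum score is at most

$$\sum_{i\in Y}\Big(1-\frac{W_{ii'}}{\sqrt{D_iD_{i'}}}\Big)\le C_KNe^{-\Lambda(s_*-\epsilon)}. \tag{19}$$

*Small gaps are expensive.* Let $i\in\hat Y$ be tame with $\Gamma_i\le s_*-2\epsilon$. If $i$ has a partner outside $\hat Y$, the edge between them costs $W_{ii'}/D_i\ge1/C_K$.

Otherwise there is $l\in\hat Y$, equal to $i$ or its partner, with $|y_l-y_{j(l)}|^2=\ell_l^2+\Gamma_i$. By (17), the edge from $l$ to $j(l)$ costs at least $e^{-\Lambda(s_*-2\epsilon)}/(4C_K)$.

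Each edge is used for at most four points $i$. Comparing with (19), the number of such points is at most $C_KNe^{-\Lambda\epsilon}=o(N)$.

Thus all but $(\epsilon'+o(1))N$ points of $\hat Y$ have gap above $s_*-2\epsilon$. Let $\epsilon$ and $\epsilon'$ tend to zero. By (18) and the continuity of $\Psi$, all but $o_P(N)$ points of $\hat Y$ have gap above $s_*$. Both $\hat Y$ and $\{i:\Gamma_i>s_*\}$ have size $mN+o_P(N)$, which completes the proof. ∎

## 5 Conclusion

For the domains and densities considered here, $f^TLf$ measures the weighted boundary volume of an interior class exactly when $t\to0$ and $t\gg N^{-2/(d+1)}$. With additional smoothness, its sharp general rate is $N^{-1/(d+2)}$. Over balanced partitions it performs low density separation with a wetting term in that range. At smaller bandwidths it selects a density level set, and at still smaller ones a scattered collection of isolated pairs.

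We have not identified the minimizers in two cases. One is the window in which $Nt^{d/2}$ tends to a positive constant. The other is the middle phase when a plateau of $p$ leaves the minimum volume set undetermined, as for the uniform density. There the leading term cannot choose among the candidates, and a finer expansion would be needed.

## References

[1] H. Narayanan, M. Belkin and P. Niyogi. "On the relation between low density separation, spectral clustering and graph cuts." NIPS 2006.

[2] M. Maier, U. von Luxburg and M. Hein. "How the result of graph clustering methods depends on the construction of the graph." *ESAIM Probab. Stat.* 17, 2013.

[3] N. García Trillos, D. Slepčev and J. von Brecht. "Estimating perimeter using graph cuts." *Adv. Appl. Probab.* 49, 2017.

[4] E. Arias-Castro, B. Pelletier and P. Pudlo. "The normalized graph cut and Cheeger constant: from discrete to continuous." *Adv. Appl. Probab.* 44, 2012.

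[5] N. García Trillos and D. Slepčev. "Continuum limit of total variation on point clouds." *Arch. Ration. Mech. Anal.* 220, 2016.

[6] N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent and X. Bresson. "Consistency of Cheeger and ratio graph cuts." *JMLR* 17, 2016.

[7] T. Müller and M. D. Penrose. "Optimal Cheeger cuts and bisections of random geometric graphs." *Ann. Appl. Probab.* 30, 2020.

[8] N. García Trillos, R. Murray and M. Thorpe. "From graph cuts to isoperimetric inequalities: convergence rates of Cheeger cuts on data clouds." *Arch. Ration. Mech. Anal.* 244, 2022.

[9] D. Zhou, O. Bousquet, T. N. Lal, J. Weston and B. Schölkopf. "Learning with local and global consistency." NIPS 2003.

[10] A. Ng, M. Jordan and Y. Weiss. "On spectral clustering: analysis and an algorithm." NIPS 2001.

[11] D. Marin, M. Tang, I. Ben Ayed and Y. Boykov. "Kernel clustering: density biases and solutions." *IEEE Trans. PAMI* 41, 2019.

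[12] W. Polonik. "Minimum volume sets and generalized quantile processes." *Stochastic Process. Appl.* 69, 1997.

[13] N. García Trillos and D. Slepčev. "A variational approach to the consistency of spectral clustering." *Appl. Comput. Harmon. Anal.* 45, 2018.

[14] X. Zhou and M. Belkin. "Behavior of graph Laplacians on manifolds with boundary." arXiv:1105.3931, 2011.

[15] J. Dávila. "On an open question about functions of bounded variation." *Calc. Var. PDE* 15, 2002.

[16] V. Pagliari. "Halfspaces minimise nonlocal perimeter: a proof via calibrations." *Ann. Mat. Pura Appl.* 199, 2020.

[17] X. Xu, D. Wang and X.-P. Wang. "An efficient threshold dynamics method for wetting on rough surfaces." *J. Comput. Phys.* 330, 2017.

[18] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

[19] N. García Trillos and D. Slepčev. "On the rate of convergence of empirical measures in ∞-transportation distance." *Canad. J. Math.* 67, 2015.

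[20] M. D. Penrose and J. E. Yukich. "Weak laws of large numbers in geometric probability." *Ann. Appl. Probab.* 13, 2003.

[21] M. D. Penrose. "Laws of large numbers in stochastic geometry with statistical applications." *Bernoulli* 13, 2007.
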